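# A short proof of the tight lower bound for Differentially Private ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $\Omega(\min(1,\frac{\sqrt{p\log(1/\delta)}}{n\epsilon}))$ lower bound for unconstrained differentially private ERM. Its existing proof rests on error-robust fingerprinting codes. We give a self-contained proof from one algebraic identity, Hoeffding's inequality and group privacy.

The proof covers every $\delta\le 1/(500n)$, including pure DP, whereas the earlier arguments give the full logarithmic factor only for $\delta\le n^{-1-\Omega(1)}$. Our logarithm is $\min\{p,\log(e+\epsilon/\delta)\}$, and we show that it is optimal. Our theorem therefore implies the original bound wherever that bound is true. It also corrects the bound in two extreme regimes where it is false.

## 1 Introduction

Empirical risk minimization (ERM) is a basic test of what differential privacy (DP), introduced by Dwork et al. (2006), costs in accuracy. Given a convex loss $\ell$ and a data-set $\mathcal D=(d_1,\dots,d_n)$, a private algorithm must approximately minimize

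$$L(\theta;\mathcal D)=\frac1n\sum_{i=1}^n\ell(\theta;d_i).$$

The problem is unconstrained if $\theta$ ranges over all of $\mathbb R^p$.

The main theorem of *Tight lower bounds for Differentially Private ERM* (Anonymous, Theorem 3.4) concerns the loss $\|\theta-d\|_1$. It is stated for large $n,p$, for $0<\epsilon\le1$ and for $2^{-O(n)}<\delta<o(1/n)$. It asserts that every $(\epsilon,\delta)$-DP algorithm has expected excess loss

$$\Omega\Big(\min\Big(1,\frac{\sqrt{p\log(1/\delta)}}{n\epsilon}\Big)GC\Big)\tag{1}$$

on some data-set with rows in $\{0,1\}^p\cup\{\frac12\}^p$. Here $G$ is the Lipschitz constant and $C$ is the diameter of the set of possible minimizers. The statement also appears in Lee et al. (2024).

That proof imports the robust code of Bun et al. (2018), verifies a further biased mean property, and then applies separate reductions for $\delta$, $\epsilon$ and $n$. Most of the difficulty lies in the imported code.

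### 1.1 Our contributions

We prove the lower bound directly, with $\log(1/\delta)$ replaced by

$$\Lambda=\min\{p,\ \log(e+\epsilon/\delta)\},\qquad\text{where }\Lambda=p\text{ if }\delta=0.$$

- **An elementary proof.** The hard data-set is drawn from one explicit finite distribution, and the only result quoted is Hoeffding's inequality. We need no tracing algorithm, analytic fingerprinting lemma or information inequality.
- **The whole range of $\delta$.** Theorem 3.6 holds for all $0<\epsilon\le1$ and $0\le\delta\le1/(500n)$. To our knowledge, earlier proofs do not give the full logarithm when $\delta=n^{-1-o(1)}$.
- **Full strength.** Our bound is matched by an upper bound, so it implies (1) in every regime where (1) holds. For example, it gives (1) on the entire stated range of $\epsilon$ and $\delta$ when $p\ge n$. As printed, (1) can fail when $\log(1/\delta)\gg p$ or $\log(\epsilon/\delta)\ll\log(1/\delta)$; see Remark 3.9.

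### 1.2 Our techniques

#### 1.2.1 Centering by the other rows

A fingerprinting argument draws rows $x_1,\dots,x_m$ with a hidden random mean $\mu$. It then shows that an accurate output correlates with $\sum_i(x_i-\mu)$. The usual proof differentiates in $\mu$ and integrates by parts.

We center each row at its conditional mean given the other rows. If the column counts are uniform, this mean is given by Laplace's rule of succession, and the centered rows $z_i$ satisfy

$$\sum_i z_i=\frac{2}{m+1}\sum_i x_i$$

for every outcome. An output $\theta$ has small loss exactly when it correlates well with $\sum_i x_i$. So it only remains to show that privacy keeps each $\langle\theta,z_i\rangle$ small, which follows from Hoeffding's inequality.

#### 1.2.2 Noisy copies

Following Steinke and Ullman (2015), we gain the logarithm by copying each row $k$ times. For $\epsilon=1$, group privacy then fails with probability about $e^k\delta$ for each row. This limits $k$ to about $\log(1/(n\delta))$. The same limit affects inequality (19) of Anonymous: for $\delta=1/(n\log n)$ it gives a contradiction only if $k=O(\log\log n)$.

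We erase a random tenth of each copy. A very large correlation can then be ruled out one copy at a time, with failure probability $O(k\delta)$. This takes one more paragraph and no further tool.

### 1.3 Constrained and unconstrained

For binary data, clipping $\theta$ to the cube does not increase the $\ell_1$ loss, and on the cube this loss is affine. One argument therefore handles both the unconstrained problem and the problem constrained to $[0,1]^p$. The use of this loss, and its link to the signs of the column sums, appear in Asi et al. (2021) and Anonymous.

### 1.4 Related work

Fingerprinting codes were developed by Boneh and Shaw (1998) and Tardos (2008), and Bun et al. (2018) applied them to privacy. Bassily et al. (2014) transferred the resulting bounds to ERM, and we use their padding by opposite rows.

The fingerprinting lemma of Dwork et al. (2015) and Bun et al. (2017) is the usual simpler substitute for a code. Our codebook has the same distribution as the one obtained there from a uniform prior. The closest precursor of our identity is in Steinke and Ullman (2017). They give a posterior-mean calculation as intuition, and then prove their lemma by calculus. Lemma 3.2 is a leave-one-out form of that calculation. Scores based on the symbol counts of other users occur in Škorić (2015). Our comparison of successive copies is a hybrid argument in the spirit of Boneh and Shaw.

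There are two more recent simple approaches. Peter et al. (2024) prove a fingerprinting lemma under weaker accuracy assumptions, losing logarithmic factors. Feldman et al. (2026) use a Gaussian strong data processing inequality and recover the rate for mean estimation without the factor $\sqrt{\log(1/\delta)}$. A capped $\log(\epsilon/\delta)$ similar to $\Lambda$ appears in the continual counting bounds of Harrison and Leeman (2026).

| Article | Problem | Rate | Range of $\delta$ | Main tool |
|---|---|---|---|---|
| Bassily et al. (2014) | constrained ERM | $\frac{\sqrt p}{n\epsilon}$ | $o(1/n)$ | robust code |
| Steinke and Ullman (2015) | marginals | $\frac{\sqrt{p\log(1/\delta)}}{n\epsilon}$ | up to $n^{-1-\Omega(1)}$ | robust code |
| Anonymous | ERM, both cases | $\frac{\sqrt{p\log(1/\delta)}}{n\epsilon}$ | stated up to $o(1/n)$ | robust code with biased means |
| Feldman et al. (2026) | product means | $\frac{\sqrt p}{n\epsilon}$ | sufficiently small | strong data processing |
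| This paper | ERM, both cases | $\frac{\sqrt{p\Lambda}}{n\epsilon}$ | $[0,\frac1{500n}]$ | rule of succession |

Table 1: Lower bounds and the tools behind them.

### 1.5 Roadmap

Section 2 collects background. Section 3 constructs the hard data-set and states the main theorem. Section 4 specializes it to pure DP, and Section 5 concludes. Appendices A.1–A.4 prove the lower bound. Appendix A.5 proves the matching upper bound, which the lower bound does not use.

## 2 Preliminary

Logarithms are natural, and $\mathbf 1$ denotes the all-ones vector.

**Definition 2.1** (Differential privacy). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$ for all events $O$ and all $\mathcal D,\mathcal D'$ differing in one row.

**Definition 2.2** (Excess loss). Throughout, $\ell(\theta;d)=\|\theta-d\|_1$. The excess loss of $\theta$ is $L(\theta;\mathcal D)-\min_{\theta'\in\mathbb R^p}L(\theta';\mathcal D)$.

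This loss has Euclidean Lipschitz constant $G=\sqrt p$. The minimizers for data in $\{0,1\}^p$ lie in $[0,1]^p$, and every vertex occurs as one. Hence $C=\sqrt p$ and $GC=p$.

**Proposition 2.3** (Group privacy). *If $\mathcal A$ is $(\epsilon,\delta)$-DP and $\mathcal D,\mathcal D'$ differ in at most $g$ rows, then*

$$\Pr[\mathcal A(\mathcal D)\in O]\le e^{g\epsilon}\big(\Pr[\mathcal A(\mathcal D')\in O]+\delta/\epsilon\big).$$

Indeed, since $1+\epsilon\le e^\epsilon$, changing one row multiplies $\Pr[\mathcal A(\cdot)\in O]+\delta/\epsilon$ by at most $e^\epsilon$.

Call a random vector in $\mathbb R^p$ *centered* if its coordinates are independent, have mean zero and lie in $[-2,2]$.

**Proposition 2.4** (Hoeffding, 1963). *If $v$ is centered, $u\in[-1,1]^p$ is fixed and $\lambda>0$, then $\Pr[\langle u,v\rangle>\sqrt{8p\lambda}]\le e^{-\lambda}$.*

## 3 Approximate DP

We work with signs. The map $u\mapsto2u-\mathbf 1$ sends $\{0,1\}^p$ to $\{\pm1\}^p$ and doubles the loss. We may assume that outputs lie in $[-1,1]^p$, since clipping preserves privacy and does not increase the loss.

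For $\theta\in[-1,1]^p$ and $d\in\{\pm1\}^p$ we have $\|\theta-d\|_1=p-\langle\theta,d\rangle$. The excess loss, on the original scale, is therefore

$$\frac{\|T\|_1-\langle\theta,T\rangle}{2n},\qquad\text{where }T=\sum_{i=1}^n d_i.\tag{2}$$

### 3.1 The codebook

**Definition 3.1** (Codebook). The codewords $x_1,\dots,x_m\in\{\pm1\}^p$ are the rows of a random matrix with independent columns. In each column, the number of plus signs is uniform on $\{0,\dots,m\}$ and their positions are uniformly random. Put

$$S=\sum_{i=1}^m x_i,\qquad z_i=x_i-\frac{S-x_i}{m+1}.$$

The next lemma replaces the whole analysis of the fingerprinting code.

**Lemma 3.2.** *Conditionally on the codewords other than $x_i$, the vector $z_i$ is centered. Moreover,*

$$S=\frac{m+1}{2}\sum_{i=1}^m z_i\qquad\text{and}\qquad\mathbb E\|S\|_1\ge\frac{mp}{2}.$$

### 3.2 The hard data-set

**Definition 3.3** (Hard data-set). Let $r=\lfloor1/\epsilon\rfloor$, and let $k,m$ be positive integers with $rkm\le n$.

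1. Make $k$ copies of each codeword.
2. Independently *erase* each entry of each copy with probability $1/10$, that is, overwrite it by $+1$.
3. Put each resulting *noisy copy* into $\mathcal D$ exactly $r$ times.
4. Fill the remaining $n-rkm$ rows alternately with $\mathbf 1$ and $-\mathbf 1$.

Fix an $(\epsilon,\delta)$-DP algorithm $\mathcal A$ with outputs in $[-1,1]^p$, and let $\theta=\mathcal A(\mathcal D)$. Fix $\lambda>0$ with $\delta/\epsilon\le e^{-\lambda}$, and put $\tau=\sqrt{8p\lambda}$. Privacy is used only through the following lemma.

**Lemma 3.4.** *Let $v$ and $F$ be functions of the codebook and the erasures. Suppose that $v$ is centered conditionally on $F$, and that $F$ determines all but $h$ specified noisy copies. Then*

$$\Pr[\langle\theta,v\rangle>\tau]\le2e^{h-\lambda}.$$

We apply it first to all copies of a codeword together, and then to one copy at a time.

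**Lemma 3.5.** *If $\lambda\ge5k$, then $\mathbb E\langle\theta,z_i\rangle\le2\tau+16pke^{-\lambda}$ for every $i$.*

### 3.3 Our result

The theorem follows from Lemmas 3.2 and 3.5 by taking $k$ of order $\lambda$ and $m$ of order $\sqrt{p/\lambda}$, as far as $n$ allows.

**Theorem 3.6** (Lower bound). *Let $n$ and $p$ exceed an absolute constant, let $0<\epsilon\le1$, and let $0\le\delta\le1/(500n)$. Every $(\epsilon,\delta)$-DP algorithm with output $\theta^{priv}\in\mathbb R^p$ has an input $\mathcal D\in(\{0,1\}^p)^n$ on which*

$$\mathbb E\Big[L(\theta^{priv};\mathcal D)-\min_\theta L(\theta;\mathcal D)\Big]\ge c\,\min\Big(1,\frac{\sqrt{p\Lambda}}{n\epsilon}\Big)GC,$$

*where $c>0$ is an absolute constant.*

Standard noise addition shows that this cannot be improved, even if the midpoint is allowed as a row.

**Proposition 3.7** (Upper bound). *For $0<\epsilon\le1$ and $0\le\delta<1$, some $(\epsilon,\delta)$-DP algorithm has expected excess loss $O(\min(1,\frac{\sqrt{p\Lambda}}{n\epsilon})GC)$ on every data-set with rows in $\{0,1\}^p\cup\{\frac12\}^p$.*

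**Remark 3.8** (Recovering the original statement). Wherever (1) is true, Proposition 3.7 shows that its rate is at most a constant times ours. Theorem 3.6 thus implies every true case of (1).

For explicit conditions, suppose $\log(1/\delta)=O(p)$. Either of the following suffices.

- $\epsilon\ge\delta^{1-a}$ for a constant $a>0$. Then $\Lambda=\Omega(\log(1/\delta))$.
- $p\ge n^a$ for a constant $a\in(0,1]$, with $\epsilon$ arbitrary. If $n\epsilon\le\sqrt p$, both minima equal $1$. Otherwise $\epsilon>n^{-1+a/2}\ge\delta^{1-a/2}$, and the first case applies.

For $p\ge n$, the condition $\log(1/\delta)=O(p)$ already follows from $\delta>2^{-O(n)}$.

**Remark 3.9** (Both corrections are necessary). The following parameters satisfy the hypotheses of (1), but contradict its conclusion by Proposition 3.7. Rates are in units of $GC$.

- For $\epsilon=1$, $n=p^2$ and $\delta=2^{-n}$, (1) asserts $\Omega(p^{-1/2})$, while $O(1/p)$ is achievable.
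- For $p=\lceil\log n\rceil$, $\epsilon=p/n$ and $\delta=1/(np)$, (1) asserts $\Omega(1)$, while $O(\sqrt{(\log p)/p})$ is achievable.

**Remark 3.10** (Small $\delta$). If $\delta\le n^{-2}$, the erasures and Lemma 3.5 can be dropped. One use of Lemma 3.4 gives $\mathbb E\langle\theta,z_i\rangle\le\tau+4pe^{k-\lambda}$, which then suffices in Appendix A.4.

## 4 Pure DP

Taking $\delta=0$ in Theorem 3.6 gives the following.

**Corollary 4.1.** *For large $n,p$ and $0<\epsilon\le1$, every $\epsilon$-DP algorithm has expected excess loss $\Omega(\min(1,\frac p{n\epsilon})GC)$ on some data-set in $(\{0,1\}^p)^n$.*

In this case the proof uses one codeword, and is essentially the argument in Appendix A of Steinke and Ullman (2015). Anonymous obtains this rate in a separate theorem, for the $\ell_2$ loss and with constant probability. We do not reprove that variant.

## 5 Conclusion

Centering each codeword by the other codewords turns the accuracy half of the fingerprinting argument into an identity. The privacy half is a single tail bound. Applied to noisy copies, these two facts give the optimal excess loss for all $\epsilon\le1$ and $\delta\le1/(500n)$, with or without constraints.

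## References

Anonymous. Tight lower bounds for differentially private ERM. Manuscript under double-blind review.

H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. arXiv:2103.01516, 2021.

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In *ICML*, 2018.

R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In *FOCS*, 2014.

D. Boneh and J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Transactions on Information Theory*, 44(5), 1998.

M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. In *SODA*, 2017.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *SIAM Journal on Computing*, 47(5), 2018.

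C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

V. Feldman, X. Lyu, and K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.

C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Y. T. Lee, D. Liu, and Z. Lu. The power of sampling: Dimension-free risk bounds in private ERM. arXiv:2105.13637, revised version, 2024.

N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604, 2024.

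B. Škorić. Tally-based simple decoders for traitor tracing and group testing. *IEEE Transactions on Information Forensics and Security*, 2015.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.

T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. arXiv:1704.03024, 2017.

G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 55(2), 2008.

## A Omitted proofs

### A.1 Proof of Lemma 3.2

A given column with $a$ plus signs and $b$ minus signs has probability $a!\,b!/(m+1)!$. Suppose instead that the entries of column $j$ other than $x_{ij}$ comprise $a$ plus signs and $b$ minus signs, so that $a+b=m-1$. The odds of $x_{ij}=+1$ are then $(a+1):(b+1)$. Its conditional mean is

$$\frac{a-b}{m+1}=\frac{S_j-x_{ij}}{m+1}.$$

The columns are independent and $|z_{ij}|\le2$, so $z_i$ is conditionally centered.

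Summing the definition of $z_i$ gives $\sum_i z_i=S-\frac{m-1}{m+1}S=\frac2{m+1}S$.

Finally, $S_j$ is uniform on $\{-m,-m+2,\dots,m\}$. So $\mathbb E|S_j|$ equals $\frac{m+1}2$ for odd $m$ and $\frac{m(m+2)}{2(m+1)}$ for even $m$. Both are at least $m/2$. ∎

### A.2 Proof of Lemma 3.4

Condition on $F$. Obtain $\mathcal D'$ from $\mathcal D$ by replacing the $hr$ rows that hold the specified copies by $\mathbf 1$. Then $\mathcal D'$ is fixed, so $\mathcal A(\mathcal D')$ is independent of $v$. Proposition 2.4 gives $\Pr[\langle\mathcal A(\mathcal D'),v\rangle>\tau]\le e^{-\lambda}$.

Apply Proposition 2.3 for each value of $(\mathcal D,v)$ and average. Since $r\epsilon\le1$,

$$\Pr[\langle\theta,v\rangle>\tau]\le e^h(e^{-\lambda}+\delta/\epsilon)\le2e^{h-\lambda}.\qquad∎$$

### A.3 Proof of Lemma 3.5

Let $Y=\langle\theta,z_i\rangle$, so $Y\le2p$. Apply Lemma 3.4 with $h=k$, taking $F$ to be the other codewords and all the erasures. Since $\lambda\ge5k$,

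$$\Pr[Y>\tau]\le2e^{-4k}\le20^{-k}.\tag{3}$$

For $0\le s\le k$, let $w_s$ equal $z_i$ on the coordinates erased in each of the first $s$ copies of $x_i$, and zero elsewhere. Thus $w_0=z_i$. Lemma 3.4 applies to each of the following $k+1$ vectors.

- **The vector $\frac1{10}w_{s-1}-w_s$ for $1\le s\le k$, with $h=1$.** Let $F$ be the codebook and all erasures except those in copy $s$ of $x_i$. Coordinate $j$ of the vector is $w_{s-1,j}(\frac1{10}-e_j)$, where $e_j$ indicates an erasure in that copy. Given $F$, the vector $w_{s-1}$ is fixed and the $e_j$ are independent with mean $\frac1{10}$.
- **The vector $w_k$, with $h=0$.** Let $F$ be all erasures, the other codewords, and the entries of $x_i$ that survive in some copy. This determines $\mathcal D$. The columns are independent of each other and of the erasures, so $w_k$ is centered given $F$ by Lemma 3.2.

Hence, outside an event of probability at most $(2ek+2)e^{-\lambda}\le8ke^{-\lambda}$,

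$$\langle\theta,w_k\rangle\le\tau\qquad\text{and}\qquad\langle\theta,w_{s-1}\rangle\le10\big(\langle\theta,w_s\rangle+\tau\big)\quad(1\le s\le k).$$

By downward induction, these inequalities give $\langle\theta,w_s\rangle\le20^{k-s}\tau$, and in particular $Y\le20^k\tau$. Together with (3), this yields

$$\mathbb EY\le\tau+20^k\tau\Pr[Y>\tau]+2p\Pr[Y>20^k\tau]\le2\tau+16pke^{-\lambda}.\qquad∎$$

### A.4 Proof of Theorem 3.6

We may assume $\epsilon\ge1/n$. Indeed, increasing $\epsilon$ weakens the privacy requirement, and at $\epsilon=1/n$ the minimum in the theorem is already $1$. Thus $\frac1{2\epsilon}\le r\le n$ and $\epsilon/\delta\ge500n\epsilon\ge500$.

**Parameters.** Use Definition 3.3 with

$$\lambda=\min\Big\{\frac p{3600},\ \log\frac\epsilon\delta\Big\},\qquad k=\Big\lfloor\min\Big\{\frac\lambda5,\ \frac nr\Big\}\Big\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac{\sqrt{p/\lambda}}{60},\ \frac n{rk}\Big\}\Big\rfloor.$$

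For large $p$ we have $\lambda\ge6$ and $\lambda=\Theta(\Lambda)$. Every term inside the floors is at least $1$, so each floor loses at most a factor $2$. Therefore

$$n\ge rkm\ge\frac18\min\Big\{n,\ \frac{\sqrt{p\lambda}}{300\epsilon}\Big\}.\tag{4}$$

We also have $160km\le e^\lambda$. If $\lambda=\log(\epsilon/\delta)$, this follows from $km\le n/r\le2n\epsilon$. Otherwise $m=1$, and $160k\le32\lambda\le e^\lambda$.

**Correlation.** The choice of $m$ gives $2m\tau\le p/10$. By Lemma 3.5,

$$\mathbb E\langle\theta,z_i\rangle\le\frac p{10m}+\frac p{10m}=\frac p{5m}.$$

By the identity in Lemma 3.2, $\mathbb E\langle\theta,S\rangle\le\frac{m+1}2\cdot\frac p5\le\frac{mp}5$.

**Excess loss.** An entry of a copy changes only if it equals $-1$ and is erased. This has probability $1/20$ and changes the entry by $2$. The padding rows sum to $0$ or $\mathbf 1$. Hence

$$\mathbb E\|T-rkS\|_1\le\frac{rkmp}{10}+p.$$

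The map $T\mapsto\|T\|_1-\langle\theta,T\rangle$ is $2$-Lipschitz in the $\ell_1$ norm. Using $\mathbb E\|S\|_1\ge mp/2$, we get

$$\mathbb E\big[\|T\|_1-\langle\theta,T\rangle\big]\ge rk\Big(\frac{mp}2-\frac{mp}5\Big)-2\Big(\frac{rkmp}{10}+p\Big)=p\Big(\frac{rkm}{10}-2\Big).$$

For large $n$ and $p$, (4) gives $rkm\ge40$. By (2) and (4), the expected excess loss is then at least

$$\frac{p\cdot rkm}{40n}=\Omega\Big(\min\Big(1,\frac{\sqrt{p\Lambda}}{n\epsilon}\Big)p\Big).$$

This is an average over $\mathcal D$, so some fixed data-set has at least this expected excess loss. Since $GC=p$, the theorem follows. ∎

### A.5 Proof of Proposition 3.7

A constant output in the cube has excess loss at most $p$. It remains to achieve $O(p\sqrt{p\Lambda}/(n\epsilon))$.

In sign coordinates, the rows lie in $\{\pm1\}^p\cup\{0\}$; the algorithm treats any other row as $0$. Let $N$ be the number of zero rows. The cube $[-1,1]^p$ contains a minimizer, and on it

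$$nL(\theta;\mathcal D)=(n-N)p-\langle\theta,T\rangle+N\|\theta\|_1.$$

The statistic $(N,T)\in\mathbb R^{p+1}$ has $\ell_1$ sensitivity at most $2p$ and $\ell_2$ sensitivity at most $2\sqrt p$. Add i.i.d. noise $\xi_0,\dots,\xi_p$ to obtain $(\tilde N,\tilde T)$, and minimize $-\langle\theta,\tilde T\rangle+\tilde N\|\theta\|_1$ over the cube. The noise changes this objective by at most $p|\xi_0|+\sum_{j\ge1}|\xi_j|$ at every point. The expected excess loss is therefore $O(p\,\mathbb E|\xi_0|/n)$.

Laplace noise of scale $2p/\epsilon$ gives density ratios at most $e^\epsilon$ on neighboring data-sets. It is thus $\epsilon$-DP, with $\mathbb E|\xi_0|=2p/\epsilon$.

For $\delta>0$, put $B=\log(e+\epsilon/\delta)\ge1$ and use Gaussian noise of standard deviation $\sigma=4\sqrt{pB}/\epsilon$. We check privacy by the standard privacy-loss calculation (see Balle and Wang, 2018).

Suppose two neighboring statistics are at Euclidean distance $u\sigma>0$, so $u\le\epsilon/(2\sqrt B)$. Under the first output law, the log-likelihood ratio is $Z=ug+u^2/2$ with $g$ standard normal. Put $a=\epsilon/u-u/2$, so that $a\ge2\sqrt B-\frac14\ge\sqrt{2B}$. For every event, its probability under the first law exceeds $e^\epsilon$ times its probability under the second by at most

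$$\mathbb E(1-e^{\epsilon-Z})_+\le\mathbb E(Z-\epsilon)_+=u\,\mathbb E(g-a)_+\le ue^{-a^2/2}\le\epsilon e^{-B}\le\delta.$$

So this mechanism is $(\epsilon,\delta)$-DP. The better of the two noise distributions has $\mathbb E|\xi_0|=O(\sqrt{p\Lambda}/\epsilon)$, as required. ∎
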